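# How Much Must Queries Reveal? The Exact Exponent of Secure Convex Optimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure stochastic convex optimization, a learner minimizes a function through a noisy gradient oracle while an adversary watches where she queries. We ask whether she can avoid revealing more than the optimum itself. For Lipschitz convex functions in any fixed dimension $d$, we determine the tradeoff between queries and leakage. With accuracy $\epsilon$ and $\epsilon^{-a+o(1)}$ queries, $a\ge2$, the least possible leakage is $(\ell(d-a)+o(1))\log(1/\epsilon)$, where $\ell(s)=\max_{m\in\mathbb Z_{\ge0}}m(s+1-m)$. At the classical budget $a=2$ the coefficient is $\lfloor(d-1)^2/4\rfloor$, whereas writing down the optimum needs only the coefficient $d$.

We then determine, up to a factor $\epsilon^{-o(1)}$, the secure query complexity against adversaries with diffuse beliefs about the optimizer. For example, keeping the adversary from locating the optimizer to within $\epsilon$ takes $\epsilon^{-2+o(1)}$ queries exactly when $d\le6$. It takes $\epsilon^{-(\sqrt d-1)^2+o(1)}$ queries when $d\ge9$ is a perfect square.

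## 1 Introduction

An iterative optimization method chooses each query from the answers to earlier ones, so its queries carry information about the objective. The familiar risk is that they accumulate near the optimum. In several dimensions there is a second risk: on their way to the optimum, the queries trace the shape of the function.

For example, suppose a firm tunes the prices of several products, and its profit is nearly flat along some combinations of prices. To finish the optimization, the firm has to experiment along those combinations. A competitor with a catalogue of candidate demand models can match the observed directions against the catalogue and read off the optimum. Decoy queries around false optima need not prevent this.

Tang, Ho and Liu [1] introduced secure stochastic convex optimization. Their learner must be accurate on every function in a class, and their adversary starts from a uniform belief about the optimizer. They report a complexity price of $1/\delta^{\rm adv}$, where $\delta^{\rm adv}$ is the adversary's permitted success probability. They give a one-dimensional protocol and leave the role of the dimension open. A uniform belief about the optimizer says nothing about how the *shape* of the function is related to it. This leads to our question: **how much of the shape must the queries reveal, and what does that do to the secure query complexity?**

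We answer both parts for Lipschitz convex functions. The leakage obeys the law in the abstract. If the adversary must be kept from locating the optimizer to within $\epsilon^{\rm adv}$, the secure query complexity is, up to a factor $\epsilon^{-o(1)}$,
$$
\max\Big\{\epsilon^{-2},\ \max_{1\le m\le d}\ \epsilon^{-(d+1-m)}\big((\epsilon^{\rm adv})^d/\delta^{\rm adv}\big)^{1/m}\Big\}.
$$
For a noiseless oracle, replace the term $\epsilon^{-2}$ by $1$.

The lower bound uses functions with a thin $(m-1)$-dimensional valley. An accurate learner must place $m$ well-spread queries in the valley. There are about $\epsilon^{-m(d+1-m)}$ distinguishable valleys, and $T$ queries span only about $T^m$ of them. For the upper bound, we design a protocol that searches a public ellipsoid and postpones shrinking it. Its analysis shows that no convex function, however its level sets rotate and deform, forces a larger leakage exponent than the worst valley.

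**Related work.** Private sequential learning was developed for binary search in [2, 3, 4]. Besides [1], the closest work is by Xu, Xu and Yang [5]. They treat exact gradients in one dimension and separable functions in higher dimensions, and list non-separable functions as open. In the Bayesian versions of these models the learner knows the prior. Here, as in [1], she is given no prior over functions.

We measure leakage by the maximal leakage of Issa, Wagner and Kamath [6]. Information-based lower bounds such as [7] concern what the learner must *receive*. So do the recent quadratic bounds for one-bit oracles [8]. Our learner receives unrestricted answers, and we bound what she must *disclose*.

Several ingredients are borrowed. Nested hard instances and ellipsoidal localization go back to Nemirovski and Yudin [9]. Our attack combines Shannon's random coding with an $m$-point analogue of Xu's proportional sampling [3]. Hall and Yatchew [10] and Dai and Chien [11] showed that derivative data reduce the effective dimension of regression. Lemma 4 is a version of that fact.

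## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$, and let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$. This is the general convex case, called $\kappa\to\infty$ in [1]. Write $f^*=\min_{\mathcal X}f$, and write $x_f^*$ for the minimizer when it is unique.

At a query $x\in\mathcal X$, the Gaussian oracle returns $(f(x)+Z_1,\ g(x)+Z_2)$. Here $g(x)$ is the least-norm subgradient, and the noise coordinates are independent $\mathcal N(0,\sigma^2)$. Our upper bounds hold for any choice of subgradient. We allow $\sigma=0$, and put
$$a_0=2\ \text{ if }\sigma>0,\qquad a_0=0\ \text{ if }\sigma=0.$$

A randomized learner makes queries $X^T=(X_1,\dots,X_T)$ and outputs $\widehat X\in\mathcal X$. The adversary knows her algorithm and sees only $X^T$. Throughout, $d$, $\sigma$ and $\delta\in(0,1/3]$ are fixed, constants may depend on them, and $\epsilon$ is sufficiently small.

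**Definition 1 (accuracy).** An algorithm is *$(\epsilon,\delta)$-accurate* if $\mathbb P(f(\widehat X)-f^*\ge\epsilon)\le\delta$ for every $f\in\mathcal F$.

Put $\beta=(4\epsilon^{\rm adv})^d$. A prior on functions with unique minimizers is *diffuse* if each ball of radius $\epsilon^{\rm adv}$ contains $x_f^*$ with probability at most $\beta$. In particular, a prior is diffuse if $x_f^*$ is uniform on $\mathcal X$.

**Definition 2 (privacy).** An algorithm is *$(\epsilon^{\rm adv},\delta^{\rm adv})$-private* if, when $f$ is drawn from any diffuse prior, every estimator based on $X^T$ satisfies
$$\mathbb P(\|\widehat X^{\rm adv}-x_f^*\|\le\epsilon^{\rm adv})\le\delta^{\rm adv}.$$
The *secure query complexity* $T_{\mathcal P}$ is the least $T$ for which an accurate and private algorithm exists.

**Remark 1.** The definition in [1] is pointwise in $f$ and restricts the adversary to be "reasonable". Without a restriction, a constant guess defeats it [5]. Definition 2 is our formalization of an adversary with uniform initial beliefs. We use function error for the learner because point accuracy is unattainable on $\mathcal F$.

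**Definition 3 (leakage).** Let $\mathbb P_f$ be the law of $X^T$ under $f$. The *leakage* of an algorithm is
$$\mathcal L=\log\inf\{\nu(\mathcal X^T):\ \nu\text{ is a measure with }\nu\ge\mathbb P_f\text{ for all }f\in\mathcal F\}.$$

Leakage bounds the adversary's gain on every inference task, including finding a point of small function error.

**Lemma 1.** For every prior $\pi$ and measurable $G\ge0$,
$$\mathbb E\,G(X^T,f)\le e^{\mathcal L}\sup_{x^T}\mathbb E_{f\sim\pi}G(x^T,f).$$
In particular, $e^{\mathcal L}\le\delta^{\rm adv}/\beta$ implies $(\epsilon^{\rm adv},\delta^{\rm adv})$-privacy.

All proofs are in the appendices.

## 3 Lower Bounds on Leakage and Secure Query Complexity

### 3.1 A framework based on thin valleys

**Constructing the instances.** Fix $m\in\{1,\dots,d\}$ and a constant $\eta\in(0,1/6]$. Put $k=m-1$ and write $x=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$. When $k=0$, the coordinate $u$ is absent. Set
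$$r_i=\eta^{2i+1}\ \ (0\le i<m),\qquad r_m=0,\qquad w=2\cdot3^m\eta^{-2m}\epsilon,$$
and take $\epsilon$ small enough that $w\le1$.

Let $\mu$ be the law of $\theta=(x^*,M,\xi_0,\dots,\xi_{m-1})$, whose components are independent:

- $x^*=(u^*,v^*)$ is uniform on $\mathcal X$;
- $M\in\mathbb R^{(d-k)\times k}$ has independent entries uniform on $[-1/d,1/d]$, so $\|M\|\le1$;
- $\xi_i$ is uniform on the ball of radius $r_i$ about the origin of $\mathbb R^d$.

Define $\Lambda(u,v)=(u,(v-Mu)/w)$ and $\|x\|_M=\|\Lambda x\|$. Put $p_m=x^*$ and $p_i=p_{i+1}-\Lambda^{-1}\xi_i$. The instance is
$$f_\theta(x)=\frac w2\max_{0\le i\le m}3^{-i}\big(\|x-p_i\|_M-2r_i\big).\tag{1}$$
Since $\|w\Lambda\|\le2$, we have $f_\theta\in\mathcal F$. Since $\|p_j-p_i\|_M\le2r_i$ for $j>i$, we also have
$$f_\theta(x^*)=0,\qquad f_\theta(x)\ge\tfrac w2\,3^{-m}\|x-x^*\|_M.\tag{2}$$
So $x^*$ is the unique minimizer. The valley of $f_\theta$ is the graph of $\psi_\theta(u)=v^*+M(u-u^*)$.

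**What the adversary looks for.** A query sequence *pins $\theta$ with tolerance $s$* if it contains $m$ points $(u_i,v_i)$, $0\le i\le k$, with
$$\|v_i-\psi_\theta(u_i)\|\le s\ \text{ for all }i,\qquad \big|\det[(1,u_i)]_{i=0}^k\big|\ge\eta^{2d^2}.$$
An accurate learner has to pin the true instance, however many queries she makes.

**Lemma 2.** Run an $(\epsilon,\delta)$-accurate algorithm on $f_\theta$, with $\theta\sim\mu$. Its queries pin $\theta$ with tolerance $w$ with probability at least $1-\delta-C_d\eta$.

A short query sequence pins few instances.

**Lemma 3.** For every fixed $x^T$, the set of $\theta$ that it pins with tolerance $2w$ has $\mu$-measure at most
$$\chi:=C_{d,\eta}\,T^m\epsilon^{m(d+1-m)}.$$

### 3.2 Deriving the lower bounds

**Theorem 1 (leakage).** Every $(\epsilon,\delta)$-accurate algorithm with $T\le\epsilon^{-a}$ queries, $a\ge0$, has
$$\mathcal L\ge\ell(d-a)\log(1/\epsilon)-C_d,\qquad\text{where }\ \ell(s)=\max_{m\in\mathbb Z_{\ge0}}m(s+1-m).$$

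Large leakage does not by itself expose the optimizer. The next theorem shows that the leaked shape can be converted into an estimate of it.

**Theorem 2 (secure query complexity).** Let $\beta\le\delta^{\rm adv}\le1/2$, and define
$$\Gamma=\max\Big\{\epsilon^{-a_0},\ \max_{1\le m\le d}\epsilon^{-(d+1-m)}(\beta/\delta^{\rm adv})^{1/m}\Big\}.$$
Then $T_{\mathcal P}\ge c\,\Gamma$, where $c=c(d,\sigma)>0$. If privacy is required only for priors under which $x_f^*$ is exactly uniform, the same bound holds with $\beta$ replaced by $\min\{\epsilon,\epsilon^{\rm adv}\}^d$.

We make two observations. First, the valley bounds hold for an exact oracle and lose only constant factors. Second, the prior behind Theorem 2 is simple. It is a catalogue that assigns an independent random valley to each possible location of the optimizer.

## 4 A Secure Strategy with the Optimal Exponent

The lower bound depends on $d$ and $a$ only through $d-a$. This suggests spending a factor $\epsilon^{-2}$ of the budget to remove two dimensions. The same queries also remove the noise.

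**Lemma 4.** Let $h$ be convex and $1$-Lipschitz on $\mathbb R^2$, and let $e,\delta'\in(0,1/2)$. From Gaussian oracle answers at $O(e^{-2}\log^2(1/(e\delta')))$ independent uniform points of $[0,1]^2$, one can compute $\widehat h$ such that $\sup_{[0,1]^2}|\widehat h-h|\le e$ with probability at least $1-\delta'$.

It remains to minimize a convex function of $n$ variables from approximate values. The learner keeps a *public* ellipsoid containing the current level set, and queries a fixed net inside it. She approximates the level set by a *private* ellipsoid. Information leaks only when she changes the public ellipsoid, and the next lemma gives the cost of a change. Here $\mathbb B$ is the unit ball, and $C\cdot E$ is the dilate of $E$ about its center.

**Lemma 5.** Let $B\ge b_1\ge\dots\ge b_n>0$. There is a family $\mathcal C(b)$ of at most
$$C_{n,B}\prod_ib_i^{-1}\prod_{j<i}(b_j/b_i)$$
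ellipsoids with the following property. Every ellipsoid $E$ with center in $\mathbb B$ and semi-axes $b$ satisfies $E\subseteq P\subseteq C_n\cdot E$ for some $P\in\mathcal C(b)$.

Shrinking $q$ axes by a factor $R$ therefore leaks about $q(n+1-q)\log R$. Waiting leaks nothing, but the level set becomes harder to hit. Algorithm 1 in Appendix A.6 waits as long as the number of thin axes times the number of waits fits the budget.

**Lemma 6.** Fix $n\ge1$ and $\gamma>0$. For small $\epsilon$ and every $\alpha\in[0,n+2]$, there is a deterministic algorithm that requests at most $\epsilon^{-\alpha-\gamma}$ values of a convex $1$-Lipschitz function $F$ on $[0,1]^n$, and has two properties.

1. If every answer has error at most $\epsilon/12$, it returns a queried point $z$ with $F(z)\le\min F+\epsilon/2$.
2. Whatever the answers are, its query sequence belongs to a fixed set of size at most $\epsilon^{-\ell(n-\alpha)-\gamma}$.

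**Theorem 3.** Fix $\gamma>0$, and let $\epsilon\le\epsilon_0(d,\sigma,\delta,\gamma)$.

1. For every $a\in[a_0,d+2]$, there is an $(\epsilon,\delta)$-accurate algorithm with
$$T\le\epsilon^{-a-\gamma},\qquad\mathcal L\le(\ell(d-a)+\gamma)\log(1/\epsilon).$$
2. Whenever $\beta\le\delta^{\rm adv}\le1/2$, we have $T_{\mathcal P}\le\epsilon^{-\gamma}\,\Gamma$.

Both lower bounds therefore have the exact exponent.

**Corollary 1.** Let $\epsilon^{\rm adv}=\Theta(\epsilon)$, and fix $\delta^{\rm adv}\le1/2$. Then $T_{\mathcal P}=\epsilon^{-a^*+o(1)}$, where
$$a^*=\max\Big\{a_0,\ \max_{1\le m\le d}\Big(d+1-m-\frac dm\Big)\Big\}.$$
The same holds if only priors with an exactly uniform minimizer are allowed.

This follows by substituting $\beta/\delta^{\rm adv}=\Theta(\epsilon^d)$ in Theorems 2 and 3. The inner maximum equals $(\sqrt d-1)^2$ when $d$ is a square, and is within $O(d^{-1/2})$ of it in general. For the noisy oracle, the exponents are:

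| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
| Leakage coefficient at $a=2$ | 0 | 0 | 1 | 2 | 4 | 6 | 9 | 12 | 16 | 56 |
| Secure exponent $a^*$ | 2 | 2 | 2 | 2 | 2 | 2 | 8/3 | 10/3 | 4 | 9 |

Security has a polynomial price exactly when the leakage coefficient exceeds $d$. With exact gradients, this happens already at $d=3$. There $O(\log(1/\epsilon))$ queries suffice to optimize, but $\epsilon^{-1/2+o(1)}$ are needed to optimize securely.

## 5 Discussion and Future Directions

We have determined the exponents of leakage and of secure query complexity for Lipschitz convex functions in every fixed dimension. The constants deteriorate quickly with $d$, and the upper bounds lose a factor $\epsilon^{-o(1)}$.

Three cases remain outside our results:

- We do not determine the tradeoff for the $\kappa$-uniformly convex classes of [1].
- When $\epsilon^{\rm adv}\gg\epsilon$, our bounds match for diffuse priors, but need not match for exactly uniform ones.
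- Theorem 2 does not apply to a learner who is told the adversary's prior.

## Broader Impact

This work is theoretical. It shows that a defense which disguises only where a search ends can fail, because the route of the search may identify the objective. This could inform attacks as well as defenses.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

If $\nu\ge\mathbb P_f$ for all $f$, Tonelli's theorem gives
$$\mathbb E\,G(X^T,f)\le\int\mathbb E_{f\sim\pi}G(x^T,f)\,\nu(dx^T).$$
Bound the integrand by its supremum, and take the infimum over $\nu$. For the privacy claim, let $G(x^T,f)$ be the probability that the adversary's estimate on input $x^T$ is within $\epsilon^{\rm adv}$ of $x_f^*$. ∎

### A.2 Proof of Lemma 2

**Locality.** The sets $B_i=\{x:\|x-p_i\|_M\le4r_i\}$, $0\le i<m$, are closed and nested. If $t=\|x-p_i\|_M>4r_i$, every term $j>i$ of the maximum in (1) is at most
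$$3^{-i-1}(t+2r_i)<3^{-i}(t-2r_i).$$
So outside $B_i$, the values and subgradients of $f_\theta$ depend only on $M,p_0,\dots,p_i$.

Let $\mathcal H_i$ be generated by $M,p_0,\dots,p_i$, the learner's random seed, and all oracle noise. Let $X_{(i)}=(u_i,v_i)$ be the first query in $B_i$. By locality, its existence and location are $\mathcal H_i$-measurable. If it does not exist, $\mathcal H_i$ determines $\widehat X$.

**Independence.** Since $\|\Lambda^{-1}\|\le2$, we always have $\|p_0-x^*\|\le4\eta$. So the event $\mathcal I=\{p_0\in[4\eta,1-4\eta]^d\}$ has probability at least $1-16d\eta$.

On the ranges of $M$ and $\xi$, the joint density of $(M,p_0,\xi)$ is a constant times $\mathbf 1\{p_0+\Lambda^{-1}\sum_i\xi_i\in\mathcal X\}$. This indicator equals $1$ on $\mathcal I$. Hence on $\mathcal I$, conditionally on $\mathcal H_i$, the vector $\xi_i$ is still uniform on its ball.

**All $m$ queries exist.** Suppose that $\mathcal I$ holds and $X_{(m-1)}$ does not exist. By (2), an accurate output must satisfy
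$$\|\widehat X-p_m\|_M<2\cdot3^m\epsilon/w=\eta r_{m-1}.$$
This confines $\xi_{m-1}$ to an $\mathcal H_{m-1}$-measurable ball of radius $\eta r_{m-1}$, an event of conditional probability at most $\eta$. Thus, outside an event of probability $\delta+\eta+16d\eta$, the event $\mathcal I$ holds and $X_{(0)},\dots,X_{(m-1)}$ all exist. They lie in $B_0$, so
$$\|v_i-\psi_\theta(u_i)\|\le w\|X_{(i)}-x^*\|_M\le6\eta w\le w.$$

**They are well spread.** Let $i<k$. The affine hull of $u_0,\dots,u_i$ is $\mathcal H_i$-measurable and lies in a hyperplane of $\mathbb R^k$. One-dimensional marginals of $\xi_i$ have density at most $C_d/r_i$. So, except with probability $O_d(\eta)$, the $u$-component of $p_{i+1}$ is at distance at least $5\eta r_i$ from this hull.

The point $u_{i+1}$ is within $4r_{i+1}\le4\eta r_i$ of that component. Its distance from the hull is therefore at least $\eta r_i\ge\eta^{2d}$. The absolute determinant in the definition of pinning is the product of these $k$ distances, so it is at least $\eta^{2d^2}$. A union bound finishes the proof. ∎

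### A.3 Proof of Lemma 3

Given $M$ and $u^*$, the intercept $v^*-Mu^*$ has density at most $1$. So the $m(d-k)$ coefficients of $\psi_\theta$ have joint density at most $C_d$.

Fix $m$ queries satisfying the determinant condition. For each of the $d-k$ coordinates of $\psi_\theta$, the linear map from its $m$ coefficients to its values at $u_0,\dots,u_k$ has absolute determinant at least $\eta^{2d^2}$. Pinning confines each value to an interval of length $4w$. These queries thus pin $\theta$ with probability at most
$$C_d\big((4w)^m\eta^{-2d^2}\big)^{d-k}.$$
Sum over at most $T^m$ tuples, and use $d-k=d+1-m$. ∎

### A.4 Proof of Lemma 4

We use the classical integration along rays that underlies Poincaré's inequality. Let $Q=[0,1]^2$ and $\zeta=e/4$. Fix $x\in Q$, and let $U$ be uniform on $Q$. Almost surely,
$$h(U)-h(x+\zeta(U-x))=\int_\zeta^1\langle\nabla h(x+t(U-x)),\,U-x\rangle\,dt.$$
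Taking expectations and substituting $y=x+t(U-x)$ gives
$$\mathbb E\,h(x+\zeta(U-x))=\int_Q\big(h(y)-\langle\nabla h(y),K_x(y)\rangle\big)\,dy,\tag{3}$$
where
$$K_x(y)=(y-x)\int_\zeta^1t^{-3}\,\mathbf 1\{y\in x+t(Q-x)\}\,dt.$$
The left side of (3) is within $\sqrt2\zeta$ of $h(x)$.

The indicator forces $t\ge\|y-x\|/\sqrt2$. Hence $\|K_x(y)\|\le\min\{1/\zeta,\,1/\|y-x\|\}$, and
$$\int_Q\|K_x\|^p\le C\zeta^{2-p}\log(1/\zeta)\qquad(p\ge2).$$

Let $V$ be the integrand in (3), evaluated at a uniform point with the noisy oracle answer in place of $(h,\nabla h)$. It is an unbiased estimate of (3), and
$$|V-h(x)|\le\sqrt2+|Z_1|+(1+\|Z_2\|)\|K_x(y)\|.$$
Therefore $\mathbb E|V-\mathbb EV|^p\le C^pp!\,\zeta^{2-p}\log(1/\zeta)$ for all integers $p\ge2$. By Bernstein's inequality, an average of $N$ copies deviates from its mean by more than $\zeta$ with probability at most $2\exp(-cN\zeta^2/\log(1/\zeta))$.

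Apply this, with the same samples, at the $O(\zeta^{-2})$ points of a $\zeta$-net of $Q$, and extend by nearest neighbors. The total error is at most $(2+\sqrt2)\zeta\le e$. ∎

### A.5 Proof of Lemma 5

Write $E=c+UD\mathbb B$, with $U$ orthogonal and $D=\operatorname{diag}(b)$. Gaussian elimination with partial pivoting gives $U=\Pi LV$. Here $\Pi$ is a permutation, $L$ is unit lower triangular with entries in $[-1,1]$, and $V$ is upper triangular. The matrices $L^{\pm1}$, and hence $V^{\pm1}$, have norm $O_n(1)$. Since the $b_i$ decrease, so do $D^{-1}V^{\pm1}D$.

Working down each column, choose a unit lower triangular matrix $Z$ such that, for $i>j$,
$$|Z_{ij}|\le b_i/b_j,\qquad(LZ)_{ij}\in(b_i/b_j)\mathbb Z.$$
This is possible because $(LZ)_{ij}$ equals $Z_{ij}$ plus terms already chosen. In the same way, choose $y$ with $|y_i|\le b_i$ such that $\tilde c=\Pi^{-1}c+Ly$ has $\tilde c_i\in b_i\mathbb Z$. Then
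$$\Pi LZD=UD\,G,\qquad G=(D^{-1}V^{-1}D)(D^{-1}ZD),$$
$$\Pi\tilde c-c=UD\,y',\qquad y'=(D^{-1}V^{-1}D)D^{-1}y.$$
The matrix $D^{-1}ZD$ is unit triangular with entries in $[-1,1]$. So $G$, $G^{-1}$ and $y'$ all have norm $O_n(1)$. For a large enough constant $C'_n$, the ellipsoid
$$P=\Pi\tilde c+C'_n\,\Pi LZD\,\mathbb B=c+UD(y'+C'_nG\mathbb B)$$
satisfies $E\subseteq P\subseteq C_n\cdot E$.

Given $b$, this ellipsoid is determined by $\Pi$, $\tilde c$ and $LZ$. The entries of $\tilde c$ and $LZ$ are $O_{n,B}(1)$ and lie on the stated grids. Counting these choices gives the bound. ∎

### A.6 Algorithm and proof of Lemma 6

We use two standard results [12, Chapters 10 and 13].

- **John's theorem.** The maximum-volume ellipsoid $D$ in a convex body $H\subset\mathbb R^n$ satisfies $H\subseteq n\cdot D$.
- **The epsilon-net theorem**, applied to ellipsoids, which have finite VC dimension. For $v\le1/2$, some set of $O_n(v^{-1}\log(1/v))$ points of $\mathbb B$ meets every ellipsoid in $\mathbb B$ of relative volume at least $v$.

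Fix an integer $J>(n^2+2n+2)/\gamma$. Put
$$R=(2\sqrt n/\epsilon)^{1/J},\qquad\Delta_t=\sqrt n\,R^{-t},\qquad C_0=44n^2,$$
so that $\Delta_J=\epsilon/2$. Let $N\subset\mathbb B$ be a net as above for $v=R^{-\alpha J-2n-1}$.

Each ellipsoid $P$ is the image of $\mathbb B$ under a unique affine map with positive definite linear part. "Relative to $P$" refers to these coordinates.

> **Algorithm 1 (delayed localization).** Let $P_0=E_0$ be the ball circumscribing $[0,1]^n$, and let $W=0$. For $t=1,\dots,J$:
>
> 1. Place $N$ in $P_{t-1}$, and query those of its points that lie in $[0,1]^n$.
> 2. Let $H_t$ be the convex hull of the points whose answers are within $\Delta_t/2$ of this round's smallest answer. Let $E_t$ be the $C_0$-dilate of the John ellipsoid of $H_t$. If $H_t$ has empty interior, put $E_t=P_{t-1}$.
> 3. Let $s_1\ge\dots\ge s_n$ be the semi-axes of $E_t$ relative to $P_{t-1}$. Put $q=\#\{i:s_i\le1/R\}$.
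> 4. If $q(W+1)\le\alpha J$, **wait**: put $P_t=P_{t-1}$ and increase $W$ by one.
> 5. Otherwise, **move**. Working relative to $P_{t-1}$, enlarge each $s_i$ to the smallest $b_i\in\{2^j/R:j\ge0\}$ with $b_i\ge s_i$. Call the resulting ellipsoid $E_t^+$. Choose $P_t\in\mathcal C(b)$ with $E_t^+\subseteq P_t\subseteq C_n\cdot E_t^+$.
>
> Return the point with the smallest answer in round $J$, or an arbitrary point if that round has no queries.

Since $H_t\subseteq P_{t-1}$, the center of $E_t$ lies in $P_{t-1}$ and $b_i\le2C_0$, whatever the answers are. So Lemma 5 always applies. Below, $\lesssim$ and $\gtrsim$ hide constants depending only on $n$ and $J$.

**Number of queries.** We have $J|N|\lesssim R^{\alpha J+2n+2}$. By the choice of $J$, this gives $J|N|\le\epsilon^{-\alpha-\gamma}$ for small $\epsilon$.

**Number of query sequences.** The queries are determined by $(P_t)$. Consider a move with $q$ thin axes. Write $\min\{b_i,1\}=R^{-\lambda_i}$, so that $0\le\lambda_1\le\dots\le\lambda_n\le1$. Put $q(s)=\#\{i:\lambda_i>s\}$. By Lemma 5, $|\mathcal C(b)|\lesssim R^{\omega}$, where
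$$\omega=\sum_i\lambda_i+\sum_{j<i}(\lambda_i-\lambda_j)=\int_0^1q(s)\big(n+1-q(s)\big)\,ds.\tag{4}$$
Moreover, $q(s)\ge q$ for all $s<1$.

Fix a pattern of waits and moves that occurs, with $W_J<J$ waits in total. Each of its moves satisfies $q(W_J+1)>\alpha J$. Among the integers $q\le n$ satisfying this inequality, let $q^*$ maximize $q(n+1-q)$.

There are $O((\log R)^n)$ choices of $b$. By (4), each move therefore has $\lesssim(\log R)^nR^{q^*(n+1-q^*)}$ possible outcomes. There are $J-W_J$ moves, and the inequality for $q^*$ gives
$$(J-W_J)\,q^*<J(q^*-\alpha)+q^*.$$
Multiply by $m=n+1-q^*$, and note that $m(q^*-\alpha)\le\ell(n-\alpha)$. This yields
$$(J-W_J)\,q^*(n+1-q^*)\le J\,\ell(n-\alpha)+n^2.$$
The pattern with no moves has one outcome. Summing over at most $2^J$ patterns gives $\lesssim R^{J\ell(n-\alpha)+n^2+1}$ sequences. This proves property 2.

**Accuracy.** Suppose all errors are at most $\epsilon/12$, and hence at most $\Delta_t/6$ in every round. Let $z^*$ minimize $F$, let $F^*=F(z^*)$, and put
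$$S(\Delta)=\{z\in[0,1]^n:F(z)\le F^*+\Delta\},\qquad S_t=S(\Delta_t).$$
Convexity gives
$$z^*+s\,(S(\Delta)-z^*)\subseteq S(s\Delta)\qquad(0<s\le1).\tag{5}$$

Let $W_t$ be the number of waits in the first $t$ rounds. Let $\tau_1(t)\ge\dots\ge\tau_n(t)$ be the semi-axes of $E_t$ relative to $P_t$. We prove by induction that
$$C_0^{-1}\cdot E_t\subseteq S_t\subseteq E_t\cap P_t,\qquad\tau_n(t)\gtrsim R^{-W_t},\qquad\prod_i\tau_i(t)\gtrsim R^{-\alpha J-n}.\tag{6}$$
Each of the $J$ rounds may lose a constant factor. The case $t=0$ holds because $S_0=[0,1]^n$. Assume (6) for $t-1$.

*The private ellipsoid is correct.* By (5) and (6), the set $S(\Delta_t/6)\subseteq P_{t-1}$ has relative volume $\gtrsim R^{-\alpha J-2n}$. Temporarily choose coordinates in which its John ellipsoid is $\mathbb B$. For large $R$, the net meets every ball of radius $1/4$ inside $\mathbb B$.

The smallest answer therefore lies in $[F^*-\Delta_t/6,\ F^*+\Delta_t/3]$. It follows that step 2 retains every net point in $S(\Delta_t/6)$, and retains only points of $S_t$.

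For each unit vector $x$, the ball of radius $1/4$ about $3x/4$ contains a retained point. So the support function of $H_t$ is at least $1/2$ in every direction. John's theorem gives $S(\Delta_t/6)\subseteq n\mathbb B$, and (5) then gives $S_t\subseteq11n\mathbb B$. Thus
$$\tfrac12\mathbb B\subseteq H_t\subseteq S_t\subseteq11n\mathbb B.$$
The John ellipsoid of $H_t$ has its center in $11n\mathbb B$, and its semi-axes are at least $1/(2n)$. Its $C_0$-dilate therefore contains $S_t$.

Finally, $S_t\subseteq P_t$. After a wait this follows from $S_t\subseteq S_{t-1}$, and after a move it follows from $E_t\subseteq P_t$.

*The public ellipsoid stays small enough.* By (5), $E_t$ contains a translate of $(C_0R)^{-1}\cdot E_{t-1}$. Ordered semi-axes are monotone under inclusion, so
$$s_i\ge\tau_i(t-1)/(C_0R)\quad\text{for all }i.\tag{7}$$

After a wait, $\tau_i(t)=s_i\gtrsim R^{-W_t}$. All but $q$ of these semi-axes exceed $1/R$, and the waiting rule says that $qW_t\le\alpha J$. Hence
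$$\prod_i\tau_i(t)\gtrsim R^{-qW_t-(n-q)}\ge R^{-\alpha J-n}.$$

After a move, the semi-axes of $E_t$ relative to $E_t^+$ are $s_i/b_i\ge\frac12\min\{1,Rs_i\}$. Since $P_t\subseteq C_n\cdot E_t^+$, we get
$$\tau_i(t)\gtrsim\min\{1,Rs_i\}\gtrsim\tau_i(t-1).$$
The last step uses (7) and $\tau_i(t-1)\le C_0$. Both bounds in (6) persist, which completes the induction.

The returned point lies in $H_J\subseteq S(\epsilon/2)$. This proves property 1. ∎

## Appendix B: Proofs of the Main Results

In B.1 and B.2, fix $\eta=\eta(d)$ so that the probability in Lemma 2 is at least $3/5$.

### B.1 Proof of Theorem 1

Apply Lemma 1, whose proof allows the functions to be indexed by $\theta$, to the indicator that $X^T$ pins $\theta$ with tolerance $2w$. Lemmas 2 and 3 give $3/5\le e^{\mathcal L}\chi$. Hence
$$\mathcal L\ge m(d-a+1-m)\log(1/\epsilon)-C_d\qquad(1\le m\le d).$$
The other values of $m$ contribute nonpositive terms to $\ell(d-a)$, and $\mathcal L\ge0$. ∎

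### B.2 Proof of Theorem 2

**The catalogue.** Fix $m$ and an accurate algorithm. Partition $\mathcal X$ into $K=\lceil\sqrt d/\epsilon^{\rm adv}\rceil^d$ equal cubes, each of diameter at most $\epsilon^{\rm adv}$. Independently for each cube $Q$, draw $\theta_Q$ from $\mu$ conditioned on $x^*\in Q$.

Given this catalogue, the prior chooses $Q$ uniformly and sets $f=f_{\theta_Q}$. The cubes meeting a ball of radius $\epsilon^{\rm adv}$ have total volume at most $\beta$. So the prior is diffuse for every catalogue.

**The attack.** The adversary lists the entries that $X^T$ pins with tolerance $2w$. He picks one uniformly and reports its minimizer. If the list is empty, he guesses arbitrarily.

Averaged over catalogues, the true parameter has law $\mu$. By Lemma 2, the true entry is listed with probability at least $3/5$.

Condition on the true cube, its entry, and the queries. The other entries keep their original laws, because the learner never sees them. By Lemma 3, the expected number of false entries on the list is at most $K\chi$. Jensen's inequality shows that the adversary succeeds with probability at least
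$$\frac{3/5}{1+K\chi}.$$

Some fixed catalogue does at least as well as this average. Privacy and $\delta^{\rm adv}\le1/2$ therefore force $K\chi\ge1/(10\delta^{\rm adv})$. Since $K\le C_d/\beta$,
$$T\ge c\,\epsilon^{-(d+1-m)}(\beta/\delta^{\rm adv})^{1/m}.$$

**Exactly uniform priors.** Decreasing $\epsilon^{\rm adv}$ only weakens this privacy requirement, so assume $\epsilon^{\rm adv}\le\epsilon$. After choosing $Q$, let the prior replace the component $x^*$ of $\theta_Q$ by a fresh uniform point of $Q$. Call the result $\theta$.

The minimizer is now exactly uniform for every catalogue. Averaged over catalogues, $\theta$ still has law $\mu$. Also $\|\psi_\theta(u)-\psi_{\theta_Q}(u)\|\le2\epsilon\le w$ for all $u$. So pinning $\theta$ with tolerance $w$ pins $\theta_Q$ with tolerance $2w$, and the same analysis applies.

**The term $\epsilon^{-a_0}$.** For $\sigma=0$, at least one query is needed. For $\sigma>0$, consider $f_\pm(x)=\pm4\epsilon(x_1-\frac12)$. Their $\epsilon$-optimal sets are disjoint, so accuracy forces total variation distance at least $1/3$ between the laws of the two runs. Each query contributes at most $40\epsilon^2/\sigma^2$ to the KL divergence. Pinsker's inequality gives $T\ge\sigma^2/(180\epsilon^2)$. ∎

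### B.3 Proof of Theorem 3

**Part 1.** If $\sigma=0$, apply Lemma 6 with $n=d$ and $\alpha=a$. The counting measure on its set of query sequences dominates every $\mathbb P_f$.

If $\sigma>0$ and $d\le2$, apply Lemma 4 once with $e=\epsilon/12$, adding a dummy variable when $d=1$, and minimize the estimate. The leakage is zero.

Now let $\sigma>0$ and $d\ge3$. Write $x=(y,z)\in[0,1]^2\times[0,1]^{d-2}$. The function $F(z)=\min_yf(y,z)$ is convex and $1$-Lipschitz. Run Lemma 6 on $F$, with $n=d-2$, $\alpha=a-2$ and slack $\gamma/2$.

To answer a request at $z$, apply Lemma 4 to $f(\cdot,z)$ with fresh samples, $e=\epsilon/12$ and $\delta'=\delta\epsilon^{\alpha+\gamma/2}$. Answer with the minimum of the estimate. The total number of oracle queries is at most $\epsilon^{-a-\gamma}$ for small $\epsilon$.

With probability at least $1-\delta$, every estimate has error at most $\epsilon/12$. Let $\widehat z$ be the returned point, and let $\widehat y$ minimize the estimate on its plane. Then
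$$f(\widehat y,\widehat z)\le F(\widehat z)+\epsilon/6<f^*+\epsilon.$$

To bound the leakage, draw the sequence $\mathbf y$ of uniform points in advance, and pad short runs with queries at the origin. Then $X^T=\Psi(I,\mathbf y)$ for a fixed map $\Psi$, where $I$ is the sequence of requests. For every $f$ and every measurable set $A$,
$$\mathbb P_f(A)\le\sum_i\mathbb P(\Psi(i,\mathbf y)\in A).$$
The sum runs over the fixed set in Lemma 6. The right side is a measure that does not depend on $f$, and its mass is at most $\epsilon^{-\ell(n-\alpha)-\gamma}$. Since $n-\alpha=d-a$, part 1 follows.

**Part 2.** We may assume $\gamma\le1$. Write $\Gamma=\epsilon^{-a}$ and $\delta^{\rm adv}/\beta=\epsilon^{-b}$, and put $\gamma'=\gamma/2$. The definition of $\Gamma$ gives $a_0\le a\le\max\{d,a_0\}$ and
$$m(d-a+1-m)\le b\qquad(1\le m\le d).$$

If $b\ge\gamma'$, then $\ell(d-a-\gamma')\le b-\gamma'$. Apply part 1 with parameter $a+\gamma'$ and slack $\gamma'$. It gives $T\le\epsilon^{-\gamma}\Gamma$ and $e^{\mathcal L}\le\delta^{\rm adv}/\beta$. By Lemma 1, the algorithm is private.

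If $b<\gamma'$, the inequality for $m=1$ gives $a\ge\max\{d,a_0\}-\gamma'$. In the construction of part 1, replace Algorithm 1 by requests on a fixed $\epsilon/4$-net, and return the best point. This algorithm is accurate and has zero leakage, so it is private. It uses
$$O\big(\epsilon^{-\max\{d,a_0\}}\log^2(1/\epsilon)\big)\le\epsilon^{-\gamma}\,\Gamma$$
queries. ∎
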